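\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Peel}{\textsc{Peel}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\poly}{poly}

\title{Composable Coresets for Determinant Maximization under\\ Matroid Constraints: a Square-Root Exponent}
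\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors in the exponent, the size of \emph{composable coresets} for \emph{determinant maximization} under an \emph{arbitrary matroid constraint}. The input consists of vectors in $\R^d$ and a matroid of rank $k$. Write $\ell=\min\{k,d\}$. Mahabadi and Vuong gave coresets for partition and laminar matroids, the latter of size $(k\ell)^k$, and proved size lower bounds that are at most quadratic. We show that for general matroids the answer is
\[k+\exp\big(\widetilde\Theta(\sqrt\ell)\big).\]

For every matroid given by an independence oracle, we construct in randomized polynomial time a composable coreset of size $k+\exp(O(\sqrt\ell\log^2\ell))$ with approximation factor $k^{O(\ell)}$. For $k\le\poly(d)$ this factor is $\ell^{O(\ell)}$, as in the unconstrained problem. Conversely, size $k+\exp(\Omega(\sqrt\ell))$ is necessary for \emph{any} finite approximation factor, and size $\ell^{\Omega(\log\ell/\log\log\ell)}$ is necessary already for binary matroids. The same instances give superpolynomial space lower bounds for one-pass streaming algorithms.
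\end{abstract}

\section{Introduction}

Determinant maximization asks for a few vectors, out of a large collection, that span as much volume as possible. It is the problem of finding the mode of a determinantal point process, and it is the D-optimal design problem of statistics. Let $(v_e)_{e\in E}$ be a finite family of vectors in $\R^d$, let $k$ be the number of vectors to be chosen, and put
\[\ell:=\min\{k,d\}.\]

\begin{definition}[Objective]
For $W\subseteq E$, let $\vol(W)$ be the $|W|$-dimensional volume of the parallelepiped spanned by $(v_e)_{e\in W}$, with $\vol(\emptyset)=1$. The value of $S\subseteq E$ is
\[\phi(S):=\sum_{W\subseteq S,\ |W|=\ell}\vol(W)^2 .\]
\end{definition}

For $|S|=k\le d$ this is the squared volume of $S$. For $k\ge d$ it equals $\det(\sum_{e\in S}v_ev_e^\top)$, by the Cauchy--Binet formula.

\textbf{Matroid constraints.}
In the constrained problem, $S$ has to be a basis of a given matroid $\M$ of rank $k$ on $E$. This covers quotas on groups, nested quotas, assignments and spanning trees. In the offline setting, general matroids are known to be tractable \citep{MNST20,BLPST22}. For $k\ge d$, \citet{Lad26} recently gave an $\ee^{2d+\varepsilon}$-approximation for every matroid.

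\textbf{Composable coresets.}
When the data are spread over many machines, each machine would like to keep only a small subset of its vectors, without looking at the others. The subsets form a \emph{composable coreset} \citep{IMMM14} if their union always contains an approximately optimal solution for the union of the data. The size of the subsets governs the communication and the memory of the resulting distributed and streaming algorithms.

\textbf{Prior work.}
Without constraints, and for $k\le d$, there are composable coresets of size $k$ with factor $k^{O(k)}$ \citep{MIOR19,GMS23}, and a factor $k^{\Omega(k)}$ is necessary at polynomial size \citep{IMOR20}. \citet{MV22} obtained the factor $\ell^{O(\ell)}$ under constraints, with size at most $k\ell$ for partition matroids and $(k\ell)^k$ for laminar matroids. They also proved size lower bounds for partition matroids: $sk$ for $s\le k$ parts when $k\le d$, and $k+d(d-1)$ when $k\ge d$. Their work leaves open how large a coreset has to be for a general matroid, and in particular whether polynomial size is possible.

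The closest combinatorial question concerns representative sets for matroid intersection. These have polynomial size for a fixed number of matroids represented over a common field \citep{Marx09}. For general matroids, \citet{HW23} gave a branching construction of exponential size. Applied to our problem, branching gives size $k+\ell^{O(\ell)}$ (see Lemma~\ref{lem:branch}). \citet{HKKT26} obtained polynomial size when one matroid is arbitrary and the others are partition, graphic, cographic or transversal. In our problem the second matroid comes from arbitrary real vectors, and volumes have to be preserved in addition to independence.

\subsection{Our Results}

Table~\ref{tab:results} compares our bounds with the earlier ones. We assume $\ell\ge2$ throughout. For $\ell=1$ the objective is linear, and a maximum-weight basis is an exact coreset.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
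\begin{tabular}{|l|l|c|c|l|}
\hline
 & constraint & size & approximation & reference\\
\hline
upper & partition & $k\ell$ & $\ell^{O(\ell)}$ & \citet{MV22}\\
upper & laminar & $(k\ell)^k$ & $\ell^{O(\ell)}$ & \citet{MV22}\\
upper & any matroid & $k+\exp(O(\sqrt\ell\log^2\ell))$ & $k^{O(\ell)}$ & Theorem~\ref{thm:main}\\
upper & any matroid & $\exp(O(\sqrt\ell\log^2k))$ & $\ell^{O(\ell)}$ & Theorem~\ref{thm:main}\\
\hline
lower & partition & $k+\ell(\ell-1)$ & any finite & \citet{MV22}\\
lower & general matroid & $k+\exp(\Omega(\sqrt\ell))$ & any finite & Theorem~\ref{thm:lower}\\
lower & binary matroid & $k+\ell^{\Omega(\log\ell/\log\log\ell)}$ & any finite & Theorem~\ref{thm:lower}\\
\hline
\end{tabular}
\caption{Composable coresets for determinant maximization, with $\ell=\min\{k,d\}$.}
\label{tab:results}
\end{table}

\paragraph{Algorithms.}
\begin{itemize}
\item Theorem~\ref{thm:main} gives, for every matroid, a coreset of size $k+\exp(O(\sqrt\ell\log^2\ell))$ with factor $k^{O(\ell)}$. Neither bound depends on the number of points or of data sets, and for $k\le d$ neither depends on $d$. When $k\le\poly(d)$ the factor is $\ell^{O(\ell)}$. In that range, coresets of this size lose $\ell^{\Omega(\ell)}$ even without constraints \citep{IMOR20,MV22}.
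\item The same construction gives the factor $d^{O(d)}$ for every $k>d$, with size $\exp(O(\sqrt d\log^2k))$. We do not know the best size for this stronger factor when $k$ is much larger than any quasi-polynomial in $d$.
\end{itemize}

\paragraph{Lower bounds.}
\begin{itemize}
\item Theorem~\ref{thm:lower} shows that any finite factor requires size $k+\exp(\Omega(\sqrt\ell))$. So polynomial-size coresets do not exist for general matroids, and our first construction is optimal up to a factor $O(\log^2\ell)$ in the exponent.
\item The obstruction persists for representable matroids. For matroids represented over $\mathbb F_2$, size $k+\ell^{\Omega(\log\ell/\log\log\ell)}$ is necessary.
\end{itemize}

\paragraph{Application.}
The lower bounds also apply to summaries that are not subsets of the input. Any one-pass streaming algorithm that estimates the optimum within a finite factor needs $\exp(\Omega(\sqrt\ell))$ bits. This holds even if the algorithm is randomized, has unlimited time, and knows the matroid in advance.

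\subsection{Overview of the Techniques}

Consider $k=d=\ell$. As in \citet{MIOR19} and \citet{MV22}, we move an optimal solution into the coresets one element at a time. When $e$ is to be replaced, the other elements span a flat $F$ of the matroid and a hyperplane $x^\perp$ of $\R^\ell$. We need a substitute $f\notin F$ with $|\ip{x}{v_f}|\ge|\ip{x}{v_e}|/\poly(\ell)$. The machine that holds $e$ knows neither $F$ nor $x$.

\textbf{Halving the rank.}
Suppose we have a set $B$ all of whose vectors are long in direction $x$. Either $B$ contains a substitute, or $B\subseteq F$ and we may contract $B$. With singletons $B$, this gives a recursion of depth $\ell$ and a coreset of exponential size. We look instead for sets $B$ that have half of the rank of the matroid, so that the depth is logarithmic. When we fail to find such sets, we find a large set of at most half the rank, which we peel off and treat recursively. This dichotomy is modeled on the reduction of \citet{NW95} in the study of the log-rank conjecture.

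\textbf{Finding $B$ without knowing $x$.}
After a Forster transform \citep{For02}, every direction has correlation $\Omega(1/\sqrt\ell)$ with a noticeable fraction of the normalized vectors. We sample $B$ from a random spherical cap of measure $\exp(-\widetilde O(\sqrt\ell))$. With probability $\exp(-\widetilde O(\sqrt\ell))$, nearly all vectors in the cap are correlated with $x$. Random caps are used in this way in a protocol of \citet{Raz99} and in the proof by \citet{Rot14} of the square-root bound of \citet{Lov16}. The step from ``nearly all'' to ``all'' through a rank argument is in the spirit of \citet{GL14}.

\textbf{Other values of $k$.}
For $k<d$ we project to $\R^k$ at random. This works for one subspace at a time. We show that, up to polynomial distortion, only $(n+1)^k$ subsets of $n$ vectors arise as the vectors close to a subspace of dimension less than $k$. A union bound then covers all subspaces, with no dependence on $d$. For $k>d$ we either truncate the matroid or use the reweighting argument of \citet{MV22}.

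\textbf{Lower bounds.}
We choose $n=\exp(\Omega(\sqrt\ell))$ random pairs $(x_e,v_e)$ of sign vectors. We want a matroid in which, for each $e$, some hyperplane misses $e$ and contains every other $f$ with $\ip{x_e}{v_f}\ne0$. Then $e$ has no substitute. We show that such a matroid exists in every rank at least $3a$, provided that the matrix $(\ip{x_e}{v_f})$ has a zero in every $a\times a$ submatrix. Zeros have density $\Theta(1/\sqrt\ell)$, so the smallest value to hope for is $a=\Theta(\sqrt\ell\log n)=\Theta(\ell)$. We reach it with the hypercontractive method of \citet{KR11}. For binary matroids we use the set system of \citet{FW81}, with polynomials over two fields as in \citet{Alon98}.

\section{Preliminaries}

We write $S+e$ and $S-e$ for adding and removing an element, and $\spn(S)$ for the linear span of $(v_e)_{e\in S}$. All subspaces are linear. Running times count arithmetic operations on real numbers, Gaussian samples and independence queries.

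\subsection{Matroids}

We follow the terminology of \citet{Oxl11}. For a matroid $\N$, we write $\cl$ for its closure, $\N|X$ for a restriction and $\N/B$ for a contraction. The \emph{truncation} $\N_r$ has as its independent sets those of $\N$ with at most $r$ elements. We use the following standard facts.
\begin{itemize}
\item If $F$ is a flat of $\N$, then $F\cap X$ is a flat of $\N|X$, and $F\setminus B$ is a flat of $\N/B$ for every $B\subseteq F$.
\item A flat of $\N$ of rank less than $r$ is a flat of $\N_r$.
\item A matroid of rank at most $r$ on $n$ elements has at most $(n+1)^r$ flats.
\end{itemize}
We also need a standard sampling lemma \citep[cf.][]{Kar98}.

\begin{lemma}\label{lem:sample}
Let $C$ be a nonempty set of elements of a matroid of rank at most $r$, and let $B$ consist of $8r$ independent uniform samples from $C$. With probability at least $3/4$, $\cl(B)$ contains at least half of $C$.
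\end{lemma}
\begin{proof}
Let $p_i$ be the expected fraction of $C$ outside the closure of the first $i$ samples. The sequence $p_i$ is nonincreasing, and $\sum_{i=0}^{8r-1}p_i=\E\rank(B)\le r$. Hence $p_{8r}\le1/8$. Apply Markov's inequality.
\end{proof}

\subsection{Composable Coresets}

For $V\subseteq E$, let $\OPT(V)$ be the maximum of $\phi(S)$ over the bases $S$ of $\M$ contained in $V$, or $0$ if there is no such basis. A map $c$ with $c(V)\subseteq V$ is an \emph{$\alpha$-composable coreset} if
\[\alpha\cdot\OPT\big(c(V^{(1)})\cup\dots\cup c(V^{(m)})\big)\ \ge\ \OPT\big(V^{(1)}\cup\dots\cup V^{(m)}\big)\]
for all $m$ and all $V^{(1)},\dots,V^{(m)}\subseteq E$. Its \emph{size} is $\max_V|c(V)|$. A randomized coreset must satisfy the inequality with probability at least $2/3$ for each fixed collection of data sets. Our algorithm sees only the vectors of $V$ and the matroid $\M|V$. In our lower bounds, $c$ may depend on all of $\M$ and on all the vectors.

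\subsection{Directional Height}

\begin{fact}\label{fact:vol}
Suppose $\vol(P)>0$, and put $h_p=\dist(v_p,\spn(P-p))$ for $p\in P$.
\begin{enumerate}
\item[(a)] Let $e\notin P$, and write $v_e=\sum_{p\in P}c_pv_p+z$ with $z\perp\spn(P)$. Then $\vol(P+e)=\|z\|\vol(P)$ and $\vol(P-p+e)^2=(c_p^2+\|z\|^2/h_p^2)\vol(P)^2$.
\item[(b)] If $|P|\ge\ell$ and $H$ is a subspace with $\dim H<\ell$, then $\min_ph_p\le\ell\max_p\dist(v_p,H)$.
\end{enumerate}
\end{fact}
\begin{proof}
For (a), use $\vol(P)=h_p\vol(P-p)$ and $\dist(v_e,\spn(P-p))^2=c_p^2h_p^2+\|z\|^2$. For (b), take $\ell$ vectors of $P$. Their projections onto $H$ satisfy a linear relation with coefficients $b_p$, where $\max_p|b_p|=b_q=1$ for some $q$. Then $h_q\le\|\sum_pb_pv_p\|\le\ell\max_p\dist(v_p,H)$.
\end{proof}

The next lemma is due to \citet{MIOR19}. We include the proof of the form that we use.

\begin{lemma}\label{lem:local}
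Given a set $V$ whose vectors are not all zero, one can find in polynomial time $P\subseteq V$ with $|P|\le\ell$ such that $\dist(v_e,H)\le4\ell\max_{p\in P}\dist(v_p,H)$ for all $e\in V$ and all subspaces $H$ with $\dim H<\ell$.
\end{lemma}
\begin{proof}
Choose $P$ of size $\min\{\ell,\dim\spn(V)\}$ greedily. Its volume is within a factor $\ell!$ of the maximum \citep{CM09}. Then make single swaps as long as they more than double the volume. At the end, Fact~\ref{fact:vol}(a) gives $|c_p|\le2$ and $\|z\|\le2\min_ph_p$ for every $e\notin P$. Moreover $z=0$ if $|P|<\ell$. The claim follows from the triangle inequality and Fact~\ref{fact:vol}(b).
\end{proof}

\subsection{Forster Transforms}

\begin{theorem}[{\citealp[Theorem 1.5, with $\epsilon=1/2$]{DTK23}}]\label{thm:forster}
There is a randomized polynomial-time algorithm that, given $n$ nonzero vectors $v_i\in\R^j$, with high probability returns one of the following:
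\begin{itemize}
\item an invertible matrix $A$ such that the vectors $u_i=Av_i/\|Av_i\|$ satisfy $\frac1n\sum_iu_iu_i^\top\succeq\frac1{2j}I$;
\item a proper subspace $W$ that contains more than $n\dim(W)/j$ of the vectors.
\end{itemize}
\end{theorem}

Either answer can be checked, so we may assume that the algorithm is always correct and runs in expected polynomial time. Repeated vectors cause no difficulty, since they can be rescaled.

\section{A Single Direction: Peeling with Random Caps}\label{sec:peel}

In this section $2\le\ell\le r$, the vectors lie in $\R^\ell$, and all matroids have rank at most $r$ and at most $n:=(2\ell)^r$ elements. We construct a small random set that is likely to contain a substitute for any one flat and direction. Fix the parameters
\[\gamma=\frac1{\sqrt{8\ell}},\quad\sigma=\frac1{16\ell},\quad\varepsilon=\frac1{32r},\quad t=\Big(\frac4\gamma\ln\frac2{\sigma\varepsilon}\Big)^{1/2},\quad\delta=\frac\sigma4\ee^{-2t^2},\quad\eta=\delta^2\ee^{-t^2}.\]
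Then $t\ge2$, and both $1/\delta$ and $1/\eta$ are $\exp(O(\sqrt\ell\log r))$.

We first find a set $L$ of light elements, and a set $Y$ of heavy elements that may replace them.

\begin{lemma}\label{lem:split}
Let $R$ be a set of at least $8\ell^2$ elements with nonzero vectors. In expected polynomial time one can find disjoint sets $L,Y\subseteq R$ with $|L|\ge|R|/(8\ell^2)$ and $|Y|\ge|R|/(2\ell)$, and unit vectors $(u_f)_{f\in Y}$, with the following property. For every $x\in\R^\ell$ there is a unit vector $y$ such that
\begin{enumerate}
\item[(a)] $\ip{y}{u_f}\ge\gamma$ for at least $\sigma|Y|$ elements $f\in Y$;
\item[(b)] if $f\in Y$ and $\ip{y}{u_f}\ge\gamma/2$, then $|\ip{x}{v_f}|\ge|\ip{x}{v_e}|/(6\sqrt\ell)$ for all $e\in L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:forster}. Whenever it returns a subspace, apply it again to the vectors in that subspace. We end with a subspace $W$, the set $R'=\{f\in R:v_f\in W\}$, and a linear bijection $A:W\to\R^{\dim W}$. They satisfy $|R'|\ge|R|\dim(W)/\ell\ge8\ell$ and
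\[\sum_{f\in R'}u_fu_f^\top\succeq\frac{|R'|}{2\ell}I,\qquad\text{where }u_f=\frac{Av_f}{\|Av_f\|}.\]
Let $L$ consist of the $\lceil|R'|/(8\ell)\rceil$ elements of $R'$ with the smallest $\|Av_f\|$, and let $Y=R'\setminus L$. Then $|L|\le|R'|/(4\ell)$, and the size bounds follow.

Given $x$, choose a unit vector $y$ and a number $\lambda\ge0$ with $|\ip{x}{v}|=\lambda|\ip{y}{Av}|$ for all $v\in W$. We have
\[\sum_{f\in Y}\ip{y}{u_f}^2\ge\frac{|R'|}{2\ell}-|L|\ge\frac{|Y|}{4\ell}=2\gamma^2|Y|.\]
Each term is at most $1$, so at least $\gamma^2|Y|=2\sigma|Y|$ elements satisfy $|\ip{y}{u_f}|\ge\gamma$. Replacing $y$ by $-y$ if necessary gives (a). In the situation of (b),
\[|\ip{x}{v_f}|\ge\frac\gamma2\lambda\|Av_f\|\ge\frac\gamma2\lambda\|Av_e\|\ge\frac\gamma2|\ip{x}{v_e}|,\]
and $2/\gamma\le6\sqrt\ell$.
\end{proof}

For a vector $g$, define the \emph{cap} $C_g=\{f\in Y:\ip{g}{u_f}\ge t\}$. Call $f\in Y$ \emph{bad} for $y$ if $\ip{y}{u_f}<\gamma/2$.

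\begin{lemma}\label{lem:cap}
Let the unit vector $y$ satisfy Lemma~\ref{lem:split}(a), and let $g$ be a standard Gaussian vector. With probability at least $\eta$, we have $|C_g|\ge\delta|Y|$ and at most $\varepsilon|C_g|$ elements of $C_g$ are bad for $y$.
\end{lemma}
\begin{proof}
Let $X(g)=|C_g|-\varepsilon^{-1}|\{f\in C_g:f\text{ is bad}\}|$. The event $\mathcal E=\{X\ge\delta|Y|\}$ implies both conclusions. Let $\Psi(s)$ be the probability that a standard normal variable exceeds $s$. We use $\Psi(a+b)\le\ee^{-ab}\Psi(a)$ for $a,b\ge0$, and $\Psi(t)\ge\ee^{-2t^2}$ for $t\ge2$.

First draw $g$ from the shifted distribution $N(ty,I)$. Then $f\in C_g$ with probability $\Psi(t-t\ip{y}{u_f})$. Since $\gamma\le1/2$,
\[\Psi(t-t\gamma/2)\le\ee^{-t^2\gamma/4}\,\Psi(t-t\gamma)=\frac{\sigma\varepsilon}2\,\Psi(t-t\gamma).\]
It follows that
\[\E X\ge|Y|\big(\sigma\Psi(t-t\gamma)-\varepsilon^{-1}\Psi(t-t\gamma/2)\big)\ge\frac\sigma2\Psi(t)|Y|\ge2\delta|Y|.\]
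As $X\le|Y|$, the event $\mathcal E$ has probability at least $\delta$ under the shifted distribution.

The density of $N(ty,I)$ relative to $N(0,I)$ is $\exp(t\ip{y}{g}-t^2/2)$, whose second moment under $N(0,I)$ is $\ee^{t^2}$. By the Cauchy--Schwarz inequality, $\delta^2\le\ee^{t^2}\Pr_{N(0,I)}[\mathcal E]$.
\end{proof}

\subsection{The Algorithm}

Put $Q=\lceil(2/\eta)\ln(4nr)\rceil$.

\begin{definition}[Peeling with random caps]\label{def:peel}
For a matroid $\N$ of rank $\rho$, the procedure $\Peel(\N)$ works as follows. Let $R$ be the set of non-loops of $\N$ that have nonzero vectors, and let $U=\emptyset$. While $|R|\ge8\ell^2$, perform the following \emph{round}.
\begin{enumerate}
\item Apply Lemma~\ref{lem:split} to $R$, obtaining $L$, $Y$ and $(u_f)$.
\item Make $Q$ independent \emph{trials}. A trial draws a standard Gaussian vector $g$, and then a set $B$ of $8r$ independent uniform samples from $C_g$. If $C_g$ is empty, then $B=\emptyset$.
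\item \emph{Restriction.} If some trial has $\rank(B)\le\rho/2$ and $|\cl(B)\cap R|\ge\delta|Y|/2$, take one such trial and put $J=\cl(B)\cap R$. Add $\Peel(\N|J)$ to $U$, and remove $J$ from $R$.
\item \emph{Contraction.} Otherwise, for every trial with $\rank(B)>\rho/2$, add $B$ and $\Peel((\N/B)|L)$ to $U$. Then remove $L$ from $R$.
\end{enumerate}
When $|R|<8\ell^2$, return $U\cup R$. Every recursive call uses fresh randomness.
\end{definition}

\begin{theorem}\label{thm:peel}
The output of $\Peel(\N)$ has at most $\exp(O(\sqrt\ell\log^2r))$ elements. The expected running time is $\exp(O(\sqrt\ell\log^2r))$ times a polynomial in the number of elements of $\N$.

Fix a flat $F$ of $\N$, a vector $x\in\R^\ell$, and an element $e\notin F$ with $\ip{x}{v_e}\ne0$. With probability at least $3/4$, the output contains an element $f\notin F$ with
\[|\ip{x}{v_f}|\ge\frac{|\ip{x}{v_e}|}{6\sqrt\ell}.\]
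\end{theorem}

\begin{proof}[Proof of the guarantee]
We show by induction on $\rho$ that the failure probability is at most $\rho/(4r)$. Since $e\notin F$, the element $e$ is not a loop. So the case $\rho=0$ is vacuous, and $e$ belongs to the initial set $R$.

Consider a round, and let $y$ be the vector that Lemma~\ref{lem:split} associates with $x$. Call a trial \emph{good} if no element of $B$ is bad for $y$ and $|\cl(B)\cap R|\ge\delta|Y|/2$. Suppose $g$ satisfies the conclusion of Lemma~\ref{lem:cap}. Then $B$ contains a bad element with probability at most $8r\varepsilon=1/4$. By Lemma~\ref{lem:sample}, the second condition fails with probability at most $1/4$. Hence, conditionally on everything before step 2, each trial is good with probability at least $\eta/2$. The call has at most $n$ rounds. The probability that one of them has no good trial is therefore at most $n\ee^{-Q\eta/2}\le1/(4r)$.

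Suppose that every round has a good trial. The rounds do not depend on the results of the recursive calls, so we may condition on them. There are three cases.
\begin{itemize}
\item The element $e$ is never removed from $R$. Then it is in the output, and we take $f=e$.
\item The element $e$ is removed in a restriction step. We apply the induction hypothesis to $\N|J$, its flat $F\cap J$, and the same $x$ and $e$.
\item The element $e$ is removed in a contraction step, so $e\in L$. Let $B$ come from a good trial of that round. Step 3 did not apply, so $\rank(B)>\rho/2$. If $B\not\subseteq F$, then any $f\in B\setminus F$ works, by Lemma~\ref{lem:split}(b). If $B\subseteq F$, then $F\cap L$ is a flat of $(\N/B)|L$ that does not contain $e$, and we apply the induction hypothesis to that call.
\end{itemize}
In each case we rely on at most one recursive call, and its rank is at most $\lfloor\rho/2\rfloor\le\rho-1$. This completes the induction. The factor $6\sqrt\ell$ is lost only once, because the recursion keeps the same $e$.
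\end{proof}

\begin{proof}[Proof of the bounds on size and time]
Each round removes at least $\min\{\delta|Y|/2,|L|\}\ge\delta|R|/(4\ell)$ elements from $R$. So a call has at most $P=1+(4\ell/\delta)\ln n$ rounds. It makes at most $PQ$ recursive calls, and it outputs at most $8rPQ+8\ell^2$ elements of its own. The rank at least halves in every recursive call, so there are at most $(PQ+1)^{\log_2r+1}$ calls in total. Finally, $\ln n=r\ln(2\ell)$ gives $PQ=\exp(O(\sqrt\ell\log r))$.
\end{proof}

\section{Composable Coresets for General Matroids}\label{sec:general}

We return to vectors in $\R^d$, with $d\ge\ell$. The following notion extends coresets for directional height \citep{MIOR19} to matroids.

\begin{definition}[Height-preserving set]
Let $\N$ be a matroid on $V$. A \emph{test} is a triple $(F,H,e)$, where $F$ is a flat of $\N$, $H\subseteq\R^d$ is a subspace with $\dim H<\ell$, and $e\in V\setminus F$ satisfies $v_e\notin H$. A set $U\subseteq V$ \emph{passes the test with loss $\beta$} if some $f\in U\setminus F$ has
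\[\dist(v_f,H)\ge\dist(v_e,H)/\beta.\]
The set $U$ is \emph{$\beta$-height-preserving} for $\N$ if it passes every test with loss $\beta$.
\end{definition}

If $U$ is $\beta$-height-preserving for $\N$, and $U'$ is $\beta'$-height-preserving for $\N|U$, then $U'$ is $\beta\beta'$-height-preserving for $\N$. This lets us first reduce the number of elements by branching, in the manner of \citet{HW23}.

\begin{lemma}\label{lem:branch}
A matroid $\N$ of rank at most $r$ on $V$ has a $4\ell$-height-preserving set of size at most $(2\ell)^r$. It can be found in time polynomial in $|V|$ and $d$.
\end{lemma}
\begin{proof}
If $|V|\le(2\ell)^r$, take $V$. Otherwise run the following recursion. If all non-loops have zero vectors, return $\emptyset$. If not, apply Lemma~\ref{lem:local} to the non-loops to obtain $P$, and return $P$ together with the outputs for $\N/p$, for all $p\in P$. Both the output size and the number of recursive calls are at most $\ell+\dots+\ell^r\le(2\ell)^r<|V|$.

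Given a test $(F,H,e)$, some $p\in P$ has $\dist(v_p,H)\ge\dist(v_e,H)/(4\ell)$. If $p\notin F$, we are done. Otherwise $(F-p,H,e)$ is a test for $\N/p$, and we use induction on the rank.
\end{proof}

Next we show that there are few essentially different subspaces. For $\tau>0$, put $V(H,\tau)=\{f\in V:\dist(v_f,H)\le\tau\}$.

\begin{lemma}\label{lem:types}
There is a family $\mathcal Z$ of at most $(|V|+1)^\ell$ subsets of $V$ with the following property. For every subspace $H$ with $\dim H<\ell$ and every $\tau>0$, some $Z\in\mathcal Z$ satisfies
\[V(H,\tau)\subseteq Z\subseteq V(H,3\ell\tau).\]
\end{lemma}
\begin{proof}
For $P\subseteq V$ with $|P|<\ell$ and for $s\ge0$, let $Z(P,s)$ be the set of $f\in V$ such that $v_f$ is within distance $s$ of $\{\sum_{p\in P}c_pv_p:|c_p|\le1\}$. There are at most $(|V|+1)^{\ell-1}$ choices of $P$. For each of them the sets $Z(P,s)$ form a chain, so they take at most $|V|+1$ values. Let $\mathcal Z$ consist of all these sets.

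Given $H$ and $\tau$, choose $P\subseteq V(H,\tau)$, of any size, that maximizes $\vol(P)/(2\ell\tau)^{|P|}$. Comparison with the empty set shows $\vol(P)>0$. Deleting an element does not increase the ratio, so $h_p\ge2\ell\tau$ for all $p\in P$. By Fact~\ref{fact:vol}(b), $|P|<\ell$. Adding or swapping in an element $f\in V(H,\tau)\setminus P$ does not increase the ratio either. By Fact~\ref{fact:vol}(a), $v_f=\sum_pc_pv_p+z$ with $|c_p|\le1$ and $\|z\|\le2\ell\tau$. Thus $V(H,\tau)\subseteq Z(P,2\ell\tau)$. The inclusion $Z(P,2\ell\tau)\subseteq V(H,3\ell\tau)$ follows from the triangle inequality.
\end{proof}

\begin{theorem}\label{thm:height}
Let $\N$ be a matroid of rank at most $r$ on $V$, where $r\ge\ell$. Suppose that $r=\ell$ or $d=\ell$. In expected time polynomial in $|V|$ and $d$, one can find a set of size $\exp(O(\sqrt\ell\log^2r))$ that is $O(\ell^4)$-height-preserving for $\N$ with probability at least $1-1/(100r)$.
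\end{theorem}
\begin{proof}
By Lemma~\ref{lem:branch}, at the cost of a factor $4\ell$ in the loss, we may assume $|V|\le n=(2\ell)^r$.

\emph{One test.} We describe a random set, constructed without reference to any test, that passes each fixed test $(F,H,e)$ with loss $\beta_0=O(\ell^2)$ and with probability at least $1/2$.

If $d=\ell$, take $\Peel(\N)$. Let $x$ be the unit vector along the component of $v_e$ orthogonal to $H$. Then $|\ip{x}{v_e}|=\dist(v_e,H)$, and $|\ip{x}{v_f}|\le\dist(v_f,H)$ for all $f$. Theorem~\ref{thm:peel} gives the claim.

If $d>\ell$, then $r=\ell$. Draw an $\ell\times d$ matrix $G$ of independent standard Gaussians, and run $\Peel(\N)$ with the vectors $Gv_f$. For the analysis, choose a unit vector $x\perp GH$ that depends only on the restriction of $G$ to $H$. This restriction is independent of the restriction of $G$ to $H^\perp$. Hence, conditionally on the former, $\ip{x}{Gv_f}$ is a centered Gaussian with standard deviation $\dist(v_f,H)$. Put $\lambda=\sqrt{2\ln(20n)}=O(\sqrt{\ell\log\ell})$. With probability at least $1-0.08-0.1$,
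\[|\ip{x}{Gv_e}|\ge\frac{\dist(v_e,H)}{10}\qquad\text{and}\qquad|\ip{x}{Gv_f}|\le\lambda\dist(v_f,H)\quad\text{for all }f\in V.\]
By Theorem~\ref{thm:peel}, the test is passed with loss $60\lambda\sqrt\ell=O(\ell^2)$ with probability at least $0.82\cdot\frac34>\frac12$.

\emph{All tests.} Let $U$ be the union of $\lceil\log_2(100r(n+1)^{r+\ell})\rceil=\poly(r)$ independent copies of this random set. To each test $(F,H,e)$ assign the number $\tau=\dist(v_e,H)/(4\ell\beta_0)$ and a set $Z\in\mathcal Z$ as in Lemma~\ref{lem:types}. Call $(F,Z)$ the \emph{type} of the test. There are at most $(n+1)^{r+\ell}$ types. Fix one representative test for each type that occurs. With probability at least $1-1/(100r)$, the set $U$ passes all the representatives with loss $\beta_0$.

Suppose that it does. Consider any test $(F,H,e)$, with number $\tau$ and type $(F,Z)$. Let $(F,H',e')$ be the representative of this type, with number $\tau'$. Some $f\in U\setminus F$ has $\dist(v_f,H')\ge4\ell\tau'$. Since $Z\subseteq V(H',3\ell\tau')$, we get $f\notin Z$. Since $V(H,\tau)\subseteq Z$, we get $\dist(v_f,H)>\tau$. So $U$ passes every test with loss $4\ell\beta_0$. Including the first reduction, the loss is $16\ell^2\beta_0=O(\ell^4)$.

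\emph{Time.} For a suitable $s=\exp(O(\sqrt\ell\log^2r))$, the output has size at most $s$ and the expected time is $s\cdot\poly(|V|,d)$. If the input has at most $s$ elements, we return all of it. Otherwise this time is polynomial.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\M$ be any matroid of rank $k$, let the vectors lie in $\R^d$, and let $\ell=\min\{k,d\}\ge2$. Determinant maximization under $\M$ has
\begin{enumerate}
\item a $k^{O(\ell)}$-composable coreset of size $k+\exp(O(\sqrt\ell\log^2\ell))$;
\item an $\ell^{O(\ell)}$-composable coreset of size $\exp(O(\sqrt\ell\log^2k))$.
\end{enumerate}
The same bounds are achieved by randomized algorithms that run in expected polynomial time and use only the vectors of $V$ and an independence oracle for $\M|V$. They succeed with probability at least $0.99$ on any fixed collection of data sets, however many there are.
\end{theorem}
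\begin{proof}
Take $r=\ell$ for part 1 and $r=k$ for part 2. Let $c(V)$ consist of a basis of $\M|V$ and a $\beta$-height-preserving set for $\M_r|V$, where $\beta=O(\ell^4)$. Such a set of the required size exists by Theorem~\ref{thm:height}.

Fix data sets $V^{(1)},\dots,V^{(m)}$, and let $C=\bigcup_ic(V^{(i)})$. We may assume that their union contains an optimal basis $S$ with $\phi(S)>0$. The set $C$ spans every $V^{(i)}$ in $\M$, so it has rank $k$.

\emph{Part 1.} Choose $W\subseteq S$ with $|W|=\ell$ and $\vol(W)^2\ge\phi(S)/\binom k\ell$. We replace the original elements of $W$ in turn. Suppose it is the turn of $e\in V^{(i)}$, and let $T$ be the current set with $e$ removed. Since $T$ has rank $\ell-1$, the set $F=\cl_{\M}(T)\cap V^{(i)}$ is a flat of $\M_\ell|V^{(i)}$, and $e\notin F$. The test $(F,\spn(T),e)$ gives $f\in c(V^{(i)})\setminus\cl_{\M}(T)$ with $\vol(T+f)\ge\vol(T+e)/\beta$. The set $T+f$ is independent and has $\ell$ elements.

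After $\ell$ steps we have an independent set $W'\subseteq C$ with $\vol(W')\ge\beta^{-\ell}\vol(W)$. Extend it to a basis $S'\subseteq C$ of $\M$. Then
\[\phi(S)\le\binom k\ell\beta^{2\ell}\vol(W')^2\le k^{O(\ell)}\phi(S').\]

\emph{Part 2.} For $k\le d$ this is part 1, so let $k>d=\ell$. We replace all elements of $S$ in turn. Following \citet{MV22}, we give extra weight to the substitutes: an element has weight $w=1$ before its turn, and its substitute has weight $w=d\beta^2$. We keep the weighted determinant $\det(\sum_hw_hv_hv_h^\top)$ of the current basis from decreasing.

Define $e$, $T$ and $F$ as above, and let $A=\sum_{h\in T}w_hv_hv_h^\top$. Then
\[\det(A+wvv^\top)=\det A+w\,v^\top\adj(A)\,v.\]
The matrix $\adj(A)$ is positive semidefinite, so it equals $\sum_{j=1}^dy_jy_j^\top$ for some vectors $y_j$. If $v_e^\top\adj(A)v_e=0$, take any $f\in c(V^{(i)})\setminus F$. One exists because $c(V^{(i)})$ spans $e$. Otherwise choose $y=y_j$ that maximizes $|\ip{y_j}{v_e}|$. The test $(F,y^\perp,e)$ gives $f\in c(V^{(i)})\setminus F$ with
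\[d\beta^2\,v_f^\top\adj(A)v_f\ge d\beta^2\ip{y}{v_f}^2\ge d\ip{y}{v_e}^2\ge v_e^\top\adj(A)v_e.\]
In both cases $T+f$ is a basis and the weighted determinant does not decrease. At the end we have a basis $S'\subseteq C$ with all weights equal to $d\beta^2$. Hence $\phi(S)\le(d\beta^2)^d\phi(S')$.

Each argument uses the height-preserving property for at most $r$ data sets, and these can be fixed in advance. A union bound and Theorem~\ref{thm:height} give the algorithmic statement.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Both lower bounds come from configurations in which no element has a substitute.

\begin{definition}[Hard family]
A \emph{hard family of order $\ell$ and size $n$} consists of a set $V$ of $n$ elements, vectors $x_e,v_e\in\R^\ell$ for $e\in V$, and a matroid of rank $\ell$. The ground set of the matroid is the disjoint union of $V$ and of sets $T_e$ of size $\ell-1$, one for each $e\in V$. We require, for all $e,f\in V$, that
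\[T_e+f\text{ is a basis and }\ip{x_e}{v_f}\ne0\quad\Longleftrightarrow\quad f=e.\]
\end{definition}

\begin{lemma}\label{lem:reduction}
Suppose there is a hard family of order $\ell=\min\{k,d\}$ and size $n$. For every $\alpha\ge1$ there is an instance of rank $k$ in $\R^d$ on which
\begin{enumerate}
\item every $\alpha$-composable coreset has size at least $n+k-\ell$, and every randomized one has expected size at least $\frac23(n+k-\ell)$ on some data set;
\item every one-pass streaming algorithm that returns a number in $[\OPT/\alpha,\OPT]$ with probability at least $2/3$ uses $\Omega(n)$ bits.
\end{enumerate}
If the matroid of the hard family is binary, then so is that of the instance.
\end{lemma}
\begin{proof}
View $\R^\ell$ as a subspace of $\R^d$. Assign to $T_e$ an orthonormal basis of $x_e^\perp\subseteq\R^\ell$, scaled by a number $K\ge1$. Add a set $Z$ of $k-\ell$ coloops with zero vectors. The bases of the new matroid are the sets $B\cup Z$ with $B$ a basis of the old one, and $\phi(B\cup Z)=\vol(B)^2$.

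We have $\vol(T_e+f)=K^{\ell-1}|\ip{x_e}{v_f}|/\|x_e\|$. So $T_e+e$ is the only basis $B$ with $T_e\subseteq B\subseteq V\cup T_e$ and positive volume. An $\ell$-subset of $V\cup T_e$ that does not contain $T_e$ has at most $\ell-2$ scaled vectors. By Hadamard's inequality, there are $c_1,c_2>0$, independent of $K$, such that for all $X\subseteq V$ and $e\in V$,
\[\OPT(X\cup Z\cup T_e)\ \begin{cases}\ge c_1K^{2\ell-2}&\text{if }e\in X,\\ \le c_2K^{2\ell-4}&\text{if }e\notin X.\end{cases}\]
Choose $K$ with $c_1K^2>\alpha c_2$.

For part 1, use the two data sets $V\cup Z$ and $T_e$. The coreset inequality can hold only if $c(V\cup Z)$ contains $Z$ and $e$. This is true for each $e\in V$, which gives both claims.

For part 2, one player streams $X\cup Z$ and passes the memory to a second player, who streams $T_e$. The answer reveals whether $e\in X$. This solves the index problem on $n$ bits, which needs $\Omega(n)$ bits of one-way randomized communication \citep{KNR99}.
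\end{proof}

We first construct the matroid. Its rank function resembles the Hall-type formula for transversal matroids, with the minimum taken over small sets only.

\begin{lemma}\label{lem:matroid}
Let $a\ge2$ and $\ell\ge3a$. Let $x_e,v_e\in\R^\ell$, for $e\in V$, be such that the matrix $(\ip{x_e}{v_f})_{e,f\in V}$ has a nonzero diagonal and has a zero in every $a\times a$ submatrix. Then these vectors belong to a hard family of order $\ell$ and size $|V|$.
\end{lemma}
\begin{proof}
Let $E$ be the disjoint union of $V$ and new sets $T_e$ of size $\ell-1$. Put
\[F_e=T_e\cup\{f\in V-e:\ip{x_e}{v_f}\ne0\},\qquad F_J=\bigcap_{e\in J}F_e\quad(J\subseteq V),\]
with $F_\emptyset=E$. By assumption, $|F_J|<a$ whenever $|J|\ge a$. For $A\subseteq E$ define
\[\rho_J(A)=\ell-|J|+|A\setminus F_J|,\qquad\rho(A)=\min\Big\{|A|,\ \min_{|J|\le a}\rho_J(A)\Big\}.\]
If $a<|J|\le2a$, then $\rho_J(A)\ge\ell-3a+|A|\ge|A|$. Therefore
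\begin{equation}\label{eq:double}
\rho(A)\le\rho_J(A)\qquad\text{for all }J\text{ with }|J|\le2a.
\end{equation}

The function $\rho$ is integer valued and monotone, and $0\le\rho(A)\le|A|$. It grows by at most $1$ when an element is added. To see that it is a matroid rank function, it remains to check submodularity for two sets $A,B$. If $\rho(A)=|A|$, then
\[\rho(A\cap B)+\rho(A\cup B)\le|A\cap B|+\rho(B)+|A\setminus B|=\rho(A)+\rho(B).\]
The case $\rho(B)=|B|$ is symmetric. Otherwise $\rho(A)=\rho_I(A)$ and $\rho(B)=\rho_J(B)$ with $|I|,|J|\le a$. We have $F_{I\cup J}=F_I\cap F_J$ and $F_{I\cap J}\supseteq F_I\cup F_J$. Counting each element separately gives
\[|(A\cap B)\setminus F_{I\cup J}|+|(A\cup B)\setminus F_{I\cap J}|\le|A\setminus F_I|+|B\setminus F_J|.\]
By \eqref{eq:double},
\[\rho(A\cap B)+\rho(A\cup B)\le\rho_{I\cup J}(A\cap B)+\rho_{I\cap J}(A\cup B)\le\rho_I(A)+\rho_J(B).\]
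So $\rho$ defines a matroid. Its rank is at most $\rho_\emptyset(E)=\ell$.

Now let $e,f\in V$ and $|J|\le a$. If $J$ contains an element other than $e$, then $F_J\cap T_e=\emptyset$, and $\rho_J(T_e+f)\ge2\ell-a-1\ge\ell$. If $J=\emptyset$, the value is $\ell$. If $J=\{e\}$, the value is $\ell-1$ when $f\in F_e$ and $\ell$ otherwise. Hence $T_e+f$ is independent exactly when $f\notin F_e$, that is, when $f=e$ or $\ip{x_e}{v_f}=0$. In particular the rank is $\ell$, and the family is hard.
\end{proof}

We now construct the vectors. Let $D$ be a sufficiently large multiple of $4$, and let $\Lambda$ be the largest even integer that is at most $\sqrt D/100$. Put
\[\kappa=2\ee^{-\Lambda},\qquad\Gamma=\Big\{z\in\{\pm1\}^D:\prod_iz_i=1\Big\}.\]
The \emph{density} of $A\subseteq\Gamma$ is $|A|/|\Gamma|$. The next lemma is a discrete version of Theorem 5.2 of \citet{KR11}. They sketch the argument for the cube and point out a parity obstruction, which the restriction to $\Gamma$ removes.

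\begin{lemma}\label{lem:orth}
If $A,B\subseteq\Gamma$ have density at least $\kappa$, then at least a $1/(2\sqrt D)$ fraction of the pairs in $A\times B$ are orthogonal.
\end{lemma}
\begin{proof}
On the cube $\{\pm1\}^D$ with the uniform measure, let $\psi_A=2^D\mathbf 1_A/|A|$, and define $\psi_B$ in the same way. These functions have mean $1$ and take values in $[0,\ee^\Lambda]$. Let $x$ be uniform on the cube, let $z$ be uniform among the sign vectors with coordinate sum $0$, and let $xz$ be their coordinatewise product. The fraction of orthogonal pairs is
\[p\cdot\E[\psi_A(x)\psi_B(xz)],\qquad\text{where }p=2^{-D}\binom D{D/2}\ge\frac1{2\sqrt D}.\]
It suffices to show that the expectation is at least $1$.

The expectation equals $\sum_{S\subseteq[D]}\lambda_{|S|}\widehat\psi_A(S)\widehat\psi_B(S)$, where $\lambda_j=\E[z_1\cdots z_j]$. From the identity $\prod_i(1+sz_i)=(1-s^2)^{D/2}$ we get $\lambda_j=0$ for odd $j$. For even $j\le D/2$ we get
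\[|\lambda_j|=\binom{D/2}{j/2}\Big/\binom Dj=\prod_{i=1}^{j/2}\frac{2i-1}{D-2i+1}\le\Big(\frac{2j}D\Big)^{j/2},\]
and $|\lambda_j|$ is nonincreasing over these $j$. The sets $A$ and $B$ lie in $\Gamma$, and so does $z$, because $4$ divides $D$. Hence the terms of $S$ and of its complement are equal. Writing $W_j(\psi)=\sum_{|S|=j}\widehat\psi(S)^2$, we obtain
\begin{equation}\label{eq:fourier}
\E[\psi_A(x)\psi_B(xz)]\ge2-2\sum_{j=1}^{D/2}|\lambda_j|\sqrt{W_j(\psi_A)W_j(\psi_B)}.
\end{equation}

The hypercontractive inequality \citep[Chapter 9]{OD14} states that $\sum_j\theta^jW_j(\psi)\le\|\psi\|_{1+\theta}^2$ for $0\le\theta\le1$. For $\psi\in\{\psi_A,\psi_B\}$ the right side is at most $\ee^{2\Lambda\theta}$. Taking $\theta=j/\Lambda$ gives $W_j(\psi)\le(\ee^2\Lambda/j)^j$ for $1\le j\le\Lambda$. So for even $j$ with $2\le j\le\Lambda$, the $j$th term of the sum in \eqref{eq:fourier} is at most
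\[\Big(\frac{2j}D\Big)^{j/2}\Big(\frac{\ee^2\Lambda}j\Big)^j\le\Big(\frac{\ee^2\Lambda}{\sqrt D}\Big)^j\le10^{-j}.\]
The terms with $j>\Lambda$ contribute at most
\[|\lambda_\Lambda|\,\|\psi_A\|_2\|\psi_B\|_2\le\Big(\frac{2\Lambda}D\Big)^{\Lambda/2}\ee^\Lambda\le\frac1{10}.\]
The whole sum is less than $1/2$, as required.
\end{proof}

\begin{lemma}\label{lem:vectors}
Let $a=D/4$. There are $\exp(\Omega(\sqrt D))$ pairs $(x_e,v_e)\in\Gamma\times\Gamma$ such that the matrix $(\ip{x_e}{v_f})$ has a nonzero diagonal and has a zero in every $a\times a$ submatrix.
\end{lemma}
\begin{proof}
Let $n=\lfloor\kappa^{-1/4}/2\rfloor=\exp(\Omega(\sqrt D))$. Draw $x_1,\dots,x_n,v_1,\dots,v_n$ independently and uniformly from $\Gamma$.

Fix $a$ rows and $a$ columns, and reveal the row vectors one at a time. Let $B_0=\Gamma$, and let $B_i$ be the set of vectors of $\Gamma$ that are orthogonal to none of the first $i$ row vectors. Call step $i$ \emph{slow} if $B_{i-1}$ has density at least $\kappa$ and $|B_i|>(1-\frac1{2\sqrt D})|B_{i-1}|$. Conditionally on the earlier steps, step $i$ is slow with probability less than $\kappa$. Otherwise the set of row vectors that make it slow would contradict Lemma~\ref{lem:orth} with $B=B_{i-1}$.

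Suppose $B_a$ has density at least $\kappa$. Then the number of steps that are not slow is at most $2\sqrt D\ln(1/\kappa)\le D/50\le a/2$. So at least $a/2$ steps are slow, which has probability at most $2^a\kappa^{a/2}$. If instead $B_a$ has density less than $\kappa$, then all $a$ column vectors fall in $B_a$ with probability at most $\kappa^a$. The chosen submatrix therefore has no zero with probability at most $2(2\sqrt\kappa)^a$. By a union bound, the probability that some $a\times a$ submatrix has no zero is at most
\[2\,(2n^2\sqrt\kappa)^a\le2^{1-a}.\]

Each diagonal entry vanishes with probability $2^{1-D}\binom D{D/2}=O(1/\sqrt D)$. By Markov's inequality, with probability $1-o(1)$ at most half of them vanish. Fix an outcome with both properties, and delete the pairs with $\ip{x_e}{v_e}=0$.
\end{proof}

For binary matroids we use the set system of \citet{FW81}.

\begin{lemma}\label{lem:binary}
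For all sufficiently large $\ell$, there is a hard family of order $\ell$ and size $\ell^{\Omega(\log\ell/\log\log\ell)}$ whose matroid is binary.
\end{lemma}
\begin{proof}
Let $q$ be the largest power of two with $q^{3q}\le\ell$, so that $q=\Theta(\log\ell/\log\log\ell)$. Let $V$ be the family of all $(q^2-1)$-subsets of $[q^3]$. Then $|V|\ge q^{q^2-1}=\ell^{\Omega(\log\ell/\log\log\ell)}$. We index coordinates by the sets $I\subseteq[q^3]$ with $|I|\le q-1$. There are at most $q^{3q}\le\ell$ of these, and we pad all vectors with zeros to length $\ell$.

For $e\in V$, let $b_e\in\mathbb F_2^\ell$ be the indicator vector of the $(q-1)$-subsets of $e$. Then $\ip{b_e}{b_f}=\binom{|e\cap f|}{q-1}\bmod2$. By Lucas's theorem, this is $1$ exactly when $|e\cap f|\equiv-1\pmod q$. Represent $e$ by $b_e$, and represent $T_e$ by a basis of the kernel of $\ip{b_e}{\cdot}$ in $\mathbb F_2^\ell$. In the resulting binary matroid, $T_e+f$ is a basis exactly when $|e\cap f|=iq-1$ for some $1\le i\le q$.

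Write the polynomial $P(s)=\prod_{i=1}^{q-1}(s-iq+1)$ as $\sum_{j=0}^{q-1}c_j\binom sj$. Define real vectors by $(v_e)_I=\mathbf 1[I\subseteq e]$ and $(x_e)_I=c_{|I|}\mathbf 1[I\subseteq e]$. Then $\ip{x_e}{v_f}=P(|e\cap f|)$. Among the intersection sizes $iq-1$, this is nonzero only for $i=q$, which means $f=e$.
\end{proof}

\begin{theorem}\label{thm:lower}
There are constants $c>0$ and $\ell_0$ such that the following holds for all $k,d$ with $\ell=\min\{k,d\}\ge\ell_0$, and for every $\alpha\ge1$. There is a matroid of rank $k$, with vectors in $\R^d$, for which
\begin{enumerate}
\item every $\alpha$-composable coreset has size at least $k+\exp(c\sqrt\ell)$, and every randomized one needs at least $2/3$ of this size in expectation;
\item every randomized one-pass streaming algorithm that estimates $\OPT$ within a factor $\alpha$ uses at least $\exp(c\sqrt\ell)$ bits.
\end{enumerate}
The matroid can be taken to be binary if $\exp(c\sqrt\ell)$ is replaced by $\ell^{c\log\ell/\log\log\ell}$.
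\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:vectors} with $D=4\lfloor\ell/4\rfloor$, and pad the vectors with zeros to length $\ell$. Since $3a\le D\le\ell$, Lemma~\ref{lem:matroid} gives a hard family of order $\ell$ and size $\exp(\Omega(\sqrt\ell))$. Now apply Lemma~\ref{lem:reduction}. For small $c$ and large $\ell_0$, the term $-\ell$ and the constant factors are absorbed. For binary matroids, use the hard family of Lemma~\ref{lem:binary}.
\end{proof}

\end{document}
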